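# Lower Bounds and a Critical Step Length for the Nontangential Cutting Plane Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The nontangential cutting plane algorithm replaces the exact solution of the Lagrangian subproblem with a descent step. This paper determines when a projected gradient step of length $\tau\in(0,1]$ makes the algorithm polynomial on least-distance problems with at most $d$ variables and $d$ linear constraints. Polynomial refers to $d$ and $\log(\Delta/\varepsilon)$, where $\Delta$ is an a priori bound on the duality gap and $\varepsilon$ is the tolerance. When all constraints are dualized and $1/\tau$ is polynomially bounded, the algorithm is polynomial if and only if $\tau=O(d^{-1/2})$. When sign constraints remain in the subproblem, it can need $2^{\Omega(d)}$ iterations for every $\tau$. Both lower bounds hold however ties in the master problem are broken. In particular, there are problems on which a fixed accuracy takes $\exp(\Omega(\sqrt{d\log d}))$ tangential cuts but only $O(d^3\sqrt{\log d})$ nontangential ones.

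**Keywords:** Cutting Plane Algorithm, Decomposition, Iteration Complexity, Spherical Codes

## 1. Introduction

This paper concerns the least-distance problem

$$\text{P:}\quad f^*=\min\ f(x)=\tfrac12\|x-p\|^2\quad\text{s.t.}\quad g(x)=Ax-b\le0,\quad x\in X,$$

where $A$ is $m\times n$ and $X$ is either $R^n$ or a translate of the nonnegative orthant. A point $x_0\in X$ with $g(x_0)<0$ is given. The dual problem maximizes $L(u)=\min_{x\in X}F(x,u)$ over $u\ge0$, where $F(x,u)=f(x)+u\cdot g(x)$.

Write $c(u)=p-A^Tu$, and let $x^+$ be the projection of $x$ onto $X$. The subproblem defining $L(u)$ is solved by $c(u)^+$. Lawphongpanich [2001] proposed taking only a descent step toward this solution. With a projected gradient step of length $\tau\in(0,1]$, the method reads as follows.

**The nontangential cutting plane algorithm (NCPA)**

Step 0: Start from $x_0$ with $k=1$.

Step 1: Find an optimal solution $(w_k,u_k)$ of the master problem
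$$\mathrm M[k]:\quad\max\{w:\ w\le F(x_i,u)\text{ for }0\le i<k,\ u\ge0\},$$
together with optimal multipliers $\pi^k$ for its cuts. Put $y_k=\sum_i\pi_i^kx_i$.

Step 2: Put $x_k=\big((1-\tau)y_k+\tau c(u_k)\big)^+$. Stop if $F(x_k,u_k)=w_k$. Otherwise increase $k$ and return to Step 1.

The choice $\tau=1$ is the ordinary cutting plane algorithm (CPA). For $X=R^n$, truncating the gradient method after $r$ steps of length $t\in(0,1]$ gives $\tau=1-(1-t)^r$. A *run* is any sequence of iterates that NCPA can produce, with any choice among optimal master solutions.

Linear programming duality gives
$$g(y_k)\le0,\qquad u_k\cdot g(y_k)=0,\qquad f(x_0)\ge w_k=\textstyle\sum_i\pi_i^kf(x_i)\ge f(y_k)\ge f^*\ge L(u_k).\tag{1}$$
The gap $G_k=w_k-L(u_k)$ therefore bounds both the primal and the dual error, and NCPA stops only when $G_k=0$. Every $u_k$ lies in the compact set $U=\{u\ge0:F(x_0,u)\ge f^*\}$, so
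$$G_k\le\Delta:=\max_{u\in U}\{f(x_0)-L(u)\}.$$
The iterates are bounded as well, and intersecting $X$ with a large box makes it compact without changing any run. Call NCPA *polynomial* if, on problems with $m,n\le d$, every run reaches $G_k\le\varepsilon\le\Delta/2$ within a number of iterations polynomial in $d$ and $\log(\Delta/\varepsilon)$.

Lawphongpanich [2001] proves convergence for closed descent maps, gives no rate, and reports savings of up to 91% over CPA. García et al. [2003] and Fábián [2021] analyze related schemes that generate columns by descent steps. Fábián's scheme, which uses a gradient line search, is the closest to the one above. Drori and Teboulle [2016] obtain an optimal rate by changing the master problem.

The classical exponential lower bound for CPA is Nemirovski's (see Hiriart-Urruty and Lemaréchal [1993, Chapter XV] and Nesterov [2004, Section 3.3]). It uses exact cuts for a nonsmooth function and selects unfavorably among many optimal master solutions. Klein and Young [2015] give lower bounds, polynomial in $1/\varepsilon$, for Dantzig-Wolfe methods in an oracle model. De Loera et al. [2020] give an exponential bound for Wolfe's least-distance method, which is a different algorithm.

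The results here show how large the saving from nontangential cuts can be and where it ends. Section 2 proves that steps of order $d^{-1/2}$ make NCPA polynomial when $X=R^n$. Section 3 shows that accurate subproblem solvers admit exponentially long runs. Section 4 contains the main constructions, on which *every* run is long. They show that the order $d^{-1/2}$ cannot be increased, and that no step length helps when $X$ is an orthant.

## 2. Short Steps

In this section $X=R^n$ and $\operatorname{rank}A\le d$. Let $\mathcal N(n,s)$ be the largest number of unit vectors in $R^n$ with pairwise inner products at most $s$. The following lemma turns a run into such a configuration, known as a spherical code.

**Lemma 1:** For every run there are vectors $q_k\in R^{d+1}$ with $\|q_k\|^2=2G_k$ and
$$q_i\cdot q_k\le\tau G_i+(w_i-w_k)/\tau\qquad\text{for }i<k.$$

**Proof:** Let $v_k=c(u_k)-y_k$ and $J_k=w_k-f(y_k)\ge0$. Since $F(x,u)=L(u)+\frac12\|x-c(u)\|^2$ and $F(y_k,u_k)=f(y_k)$, we have $G_k=J_k+\frac12\|v_k\|^2$.

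Expand $F(\cdot,u_k)$ and $F(\cdot,u_i)$ about $y_i$. Because $x_i=y_i+\tau v_i$ and both $y_i$ and $y_k$ are feasible,
$$w_k\le F(x_i,u_k)\le f(y_i)-\tau v_i\cdot v_k+\tau v_i\cdot(y_i-y_k)+\tfrac12\tau^2\|v_i\|^2,$$
$$f(y_k)\ge F(y_k,u_i)=f(y_i)+v_i\cdot(y_i-y_k)+\tfrac12\|y_i-y_k\|^2.$$
Eliminating $v_i\cdot(y_i-y_k)$ and substituting $f(y_j)=w_j-J_j$ yields
$$v_i\cdot v_k+\tfrac12\|y_i-y_k\|^2+J_i+J_k\le\Big(\frac1\tau-1\Big)(w_i-w_k)+\Big(2-\frac1\tau\Big)J_i+\frac\tau2\|v_i\|^2.\tag{2}$$
As $w_i\ge w_k$ and $2-1/\tau\le\tau$, the right side is at most $\tau G_i+(w_i-w_k)/\tau$.

Write $v_k=s_k+r_k$, with $s_k$ in the row space and $r_k$ in the null space of $A$. Then $r_k$ is the projection of $p-y_k$ onto the null space, so $\|r_i-r_k\|\le\|y_i-y_k\|$. The left side of (2) is thus at least
$$s_i\cdot s_k+\tfrac12(\|r_i\|^2+2J_i)+\tfrac12(\|r_k\|^2+2J_k).$$
This is at least $q_i\cdot q_k$ for $q_k=\big(s_k,\sqrt{\|r_k\|^2+2J_k}\big)$. □

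**Theorem 1:** Let $X=R^n$, $\operatorname{rank}A\le d$, $0<\gamma\le\tau/4$ and $0<\varepsilon\le\Delta/2$. In every run, the number of iterations with $G_k>\varepsilon$ is at most
$$6\gamma^{-2}\,\mathcal N(d+1,\tau/2+\gamma)\,\log_2(\Delta/\varepsilon).$$

**Proof:** Group these iterations by the number $E=\varepsilon(1+\gamma/\tau)^j$, with $j\ge0$ an integer, for which $E\le G_k<(1+\gamma/\tau)E$. There are at most $2(\tau/\gamma)\log_2(\Delta/\varepsilon)$ groups.

Within a group, $0\le w_k-f^*<2E$. Splitting this range into intervals of length $\tau\gamma E$ gives at most $3/(\tau\gamma)$ subgroups. For $i<k$ in one subgroup, Lemma 1 gives
$$\frac{q_i\cdot q_k}{\|q_i\|\|q_k\|}\le\frac\tau2\sqrt{1+\gamma/\tau}+\frac\gamma2\le\frac\tau2+\gamma<1.$$
So each subgroup has at most $\mathcal N(d+1,\tau/2+\gamma)$ members. □

Two known estimates make this bound explicit. First, $\mathcal N(n,\kappa/\sqrt n)=O(n^{\kappa^2+2\kappa+3})$ for each fixed $\kappa>0$ (Fouvry et al. [2013, Theorem 2.1]). Taking $\gamma=\tau/4$ shows that NCPA is polynomial if $\tau=O(d^{-1/2})$ and $1/\tau$ is polynomially bounded. Second (Levenshtein [1998]),
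$$\mathcal N(n,s)\le\frac{n(2+(n+1)s)(1-s)}{1-ns^2}\qquad\text{for }0\le s\le\frac1{1+\sqrt{n+3}}.$$
Hence $\tau=d^{-1/2}$ needs only $O(d^{5/2}\log(\Delta/\varepsilon))$ iterations.

## 3. Problems on Which the Master Stalls

All of the lower bounds use one family of problems. As in Nemirovski's example, the first two cuts give the master problem a flat, or nearly flat, top.

Take $\|x_0-p\|=1$. Since $u_1=0$ and $y_1=x_0$, the point $x_1$ is known before the constraints are chosen. It satisfies $\|x_1-p\|\le1-\tau$. Choose coordinates with $x_0=-\alpha e_1$ and $x_1=\alpha e_1$, where $\alpha>0$. Then $\alpha\le1$, $\|p\|\le1$, and
$$\beta:=p\cdot x_1=\tfrac12(f(x_0)-f(x_1))\ge\tau/4.$$
Given points $\zeta_1,\dots,\zeta_m$ orthogonal to $e_1$ and a vector $b\ge0$, let the constraints be
$$(p-\zeta_j)\cdot x\le b_j,\qquad j=1,\dots,m.\tag{3}$$
They hold strictly at $x_0$. With $\sigma(u)=\sum_ju_j$ and $\bar w=f(0)+\alpha^2/2$, we have $c(u)=(1-\sigma(u))p+\sum_ju_j\zeta_j$ and
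$$F(x,u)=\bar w-b\cdot u-\varphi(x,u),\qquad\varphi(x,u)=c(u)\cdot x-\tfrac12\|x\|^2+\tfrac12\alpha^2.\tag{4}$$
In particular, $\varphi(x_1,u)=-\varphi(x_0,u)=\beta(1-\sigma(u))$.

Every $u\in U$ satisfies $\beta\sigma(u)+b\cdot u\le\frac12$, so $\sigma(u)\le2/\tau$. Since $L(u)\ge-b\cdot u-\frac12\|c(u)\|^2$, it follows that
$$\Delta\le3(1+R)^2/\tau^2,\qquad R=\max_j\|\zeta_j\|.\tag{5}$$

The first lower bound applies to any subproblem solver of a given accuracy. Its proof adapts Nemirovski's counting of spherical caps.

**Theorem 2:** Let $X=R^d$ with $d\ge3$. Replace Step 2 by any deterministic rule for which $x_1$ does not depend on the constraints and
$$F(x_k,u_k)-L(u_k)\le(1-\tau)^2\big(F(y_k,u_k)-L(u_k)\big).$$
There are a problem with $d$ constraints and $\Delta=O(d^2/\tau^4)$, and a run on it, with $G_k\ge\frac12$ for all $k\le\exp((d-1)\tau^2/11)$.

**Proof:** The assumption says that $\|x_k-c(u_k)\|\le(1-\tau)\|y_k-c(u_k)\|$, so the construction above applies. Let $b=0$, and let the $\zeta_j$ be the vertices of a regular simplex in $e_1^\perp$ circumscribed about the sphere of radius $3/\tau$ centered at $0$. Then (5) bounds $\Delta$, and $G_1=\frac12$.

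Suppose $k\ge2$ and a point $c$ of this sphere satisfies
$$c\cdot x_i\le\tfrac12\|x_i\|^2-\tfrac12\alpha^2\qquad\text{for }2\le i<k.$$
Choose $u_k\ge0$ with $\sigma(u_k)=1$ and $c(u_k)=c$. By (4), $(\bar w,u_k)$ is optimal for $\mathrm M[k]$, with multipliers $\pi_0=\pi_1=\frac12$. Hence $y_k=0$, $G_k\ge\frac12\|c\|^2>\frac12$ and $\|x_k\|\ge3$.

The new cut excludes only points $c'$ of the sphere with $c'\cdot x_k>\frac49\|x_k\|^2$. These lie in a cap whose angular radius has cosine $4\tau/9$. On the sphere of $R^n$, a cap with cosine $s$ has relative measure at most $e^{-ns^2/2}$ (Ball [1997, Lemma 2.2]). Each cut therefore excludes a fraction at most $\exp(-(d-1)\tau^2/11)$, and a suitable $c$ exists for the stated range of $k$. □

From now on Step 2 is the projected gradient step, so $\alpha=\tau/2$ and $p=(1-\alpha)e_1$. In the orthant case, $X$ is defined by $e_1\cdot x\ge-1$ and nonnegativity of the other coordinates. For $\hat c\perp e_1$ we then have $(\tau\hat c)^+=\tau\hat c^+$ in both cases.

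Say that $c$ *survives* $\hat c$ if
$$\hat c^+\cdot c\le\alpha\big(\|\hat c^+\|^2-\tfrac14\big).\tag{6}$$
When $\sigma(u)=1$, $c(u)$ survives $\hat c$ exactly when $\varphi(\tau\hat c^+,u)\le0$.

For example, let $X=R^d$ and scale a spherical code in $e_1^\perp$, with inner products at most $\tau/2-\gamma$, to radius $\gamma^{-1/2}$. Its points survive one another. The argument for Theorem 2 then gives a run with $\mathcal N(d-1,\tau/2-\gamma)$ iterations having $G_k>\frac12$, on a problem with $\Delta=O(d^2/(\gamma\tau^2))$. So the size of a spherical code in Theorem 1 is not an artifact of the proof.

## 4. Lower Bounds for Every Run

The runs in Section 3 rely on unfavorable choices among tied master solutions. This section builds the choices into the problem, using only $O(d)$ variables and constraints. The first step shows that a small right-hand side $b$ imposes a lexicographic rule. Let $\Sigma=\{u\ge0:\sigma(u)=1\}$.

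**Lemma 2:** Suppose $e_2\cdot\zeta_j\ge\frac12$ for all $j$. Given $\hat c_2,\dots,\hat c_N\perp e_1$, let $V_k$ be the set of $u\in\Sigma$ for which $c(u)$ survives $\hat c_2,\dots,\hat c_{k-1}$. Assume the following.

a) For some $u^\circ\in\Sigma$, the point $c(u^\circ)$ satisfies (6) strictly for every $\hat c_i$.

b) There is a finite list of linear functions such that, for $2\le k\le N$, all of its lexicographic minimizers over $V_k$ have $c(u)=\hat c_k$.

Then $b>0$ can be chosen so that every run has $f(y_k)-f^*>1/50$ for all $k\le N$.

**Proof:** For every $b\ge0$, the point $\frac15(1-\alpha)(e_1+2e_2)$ is feasible. Thus $f^*\le f(0)-(1-\alpha)^2/10\le f(0)-1/40$. Since $f(y_1)>f(0)$, it suffices to make $y_2,\dots,y_N$ close to $0$.

The polytopes $V_k$ have finitely many vertices in all. A combination $\psi\cdot u$ of the listed functions, with rapidly decreasing positive weights, therefore has the same minimizers on each $V_k$ as the list. After adding a multiple of $\sigma$, we may assume $\psi>0$.

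Let $b=\eta\psi$. Take any sequence $\eta\downarrow0$ and any run for each $\eta$. We show by induction on $k\ge2$ that $y_k\to0$ and $x_k\to\tau\hat c_k^+$.

By (4), $u_k$ minimizes $\eta\psi\cdot u+\Phi(u)$ over $u\ge0$, where
$$\Phi(u)=\max_{i<k}\varphi(x_i,u)\ge\beta|1-\sigma(u)|.$$
The minimum value is $\bar w-w_k\ge0$. Let $\hat u$ minimize $\psi\cdot u$ over $V_k$. For fixed $t\in(0,1]$, condition (a) and the induction hypothesis give $\Phi((1-t)\hat u+tu^\circ)=0$ when $\eta$ is small. As $t$ is arbitrary,
$$\psi\cdot u_k+\Phi(u_k)/\eta\le\psi\cdot\hat u+o(1).$$
So $u_k$ is bounded, and each of its limit points lies in $V_k$ and minimizes $\psi\cdot u$ there. By (b), $c(u_k)\to\hat c_k$.

Next, (1) and (4) give
$$\bar w\ge w_k\ge\sum_i\pi_i^kF(x_i,u^\circ)=\bar w-\eta\psi\cdot u^\circ-\sum_{i\ge2}\pi_i^k\varphi(x_i,u^\circ).$$
For $2\le i<k$, the numbers $\varphi(x_i,u^\circ)$ have negative limits. Hence $\pi_i^k\to0$ for these $i$, and $y_k=t_ke_1+o(1)$ with $|t_k|\le\alpha$.

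Finally, $u_k\cdot g(y_k)=0$ reads $(p-c(u_k))\cdot y_k=\eta\psi\cdot u_k$. This forces $(1-\alpha)t_k\to0$. Thus $y_k\to0$, and Step 2 gives $x_k\to\tau\hat c_k^+$. □

The second step makes the lexicographic rule traverse a tree, in the spirit of the counter of Klee and Minty [1972]. Fix integers $h\ge1$ and $Q\ge2$. A *word* is a sequence $(a_1,\dots,a_l)$ with $1\le l\le h$ and letters in $\{1,\dots,Q\}$. Define
$$S_0=1,\qquad S_l=S_{l-1}/\alpha+\tfrac14,\qquad\rho_l=\sqrt{S_l-S_{l-1}}.$$
Then $\rho_l\ge1$ and $2S_{l-1}\le S_l\le3S_{l-1}/\tau$. If $\|\hat c^+\|^2=S_l$, then (6) becomes $\hat c^+\cdot c\le S_{l-1}$.

Consider a polytope $Z$ described by $I$ inequalities. Its variables $z$ include $\lambda_{l,a}$ for $1\le l\le h$ and $1\le a\le Q$, and its inequalities include
$$\lambda\ge0,\qquad1\ge\Lambda_1\ge\dots\ge\Lambda_h,\qquad\text{where }\Lambda_l=\textstyle\sum_a\lambda_{l,a}.\tag{7}$$
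Assume that every slack is at most $4$ on $Z$, and that every variable is identically a linear combination of the slacks with coefficients in $[-1,1]$.

A point of $Z$ *begins with* $(a_1,\dots,a_l)$ if $\lambda_{j,a_j}=1$ for all $j\le l$. It *spells* this word if, in addition, $\Lambda_j=0$ for all $j>l$. Let $C(z)$ be $e_2$ plus an affine map into $n'$ further coordinates. The conditions needed are the following.

c) Each word $\nu$ is spelled by exactly one point of $Z$. The image $c_\nu$ of that point under $C$ has $\|c_\nu^+\|^2=S_l$, where $l$ is the length of $\nu$.

d) If $\mu=(a_1,\dots,a_l)$ and $z\in Z$ begins with $(a_1,\dots,a_{l-1})$, then $c_\mu^+\cdot C(z)=S_{l-1}+\rho_l^2\lambda_{l,a_l}$. For $l=1$ this is required of every $z\in Z$.

e) If $\mu=(a_1,\dots,a_l)$ and the word $\nu$ does not begin with $(a_1,\dots,a_{l-1})$, then $c_\mu^+\cdot c_\nu\le S_{l-1}$.

**Lemma 3:** Under (c)–(e), there is a problem (3) with $m=2I+2$ and $n=n'+I+2$ on which every run has $f(y_k)-f^*>1/50$ for all $k\le Q^h$. It satisfies $R\le1+\max\{\|C(z)\|:\|z\|_\infty\le4I\}$.

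**Proof:** List the words in dictionary order, except that each word comes after all of its extensions. We first claim that the point spelling a word $\nu$ is the unique lexicographic maximizer of
$$\textstyle\sum_a(Q+1-a)\lambda_{j,a},\qquad j=1,\dots,h,\tag{8}$$
among the $z\in Z$ for which $C(z)$ survives $c_\mu$ for every earlier word $\mu$.

This point is feasible by (d) and (e), because no earlier word is a prefix of $\nu$. Write $\nu=(a_1,\dots,a_l)$, and suppose a maximizer begins with $(a_1,\dots,a_{j-1})$, where $j\le l$. The words $(a_1,\dots,a_{j-1},a)$ with $a<a_j$ are earlier, so (d) forces $\lambda_{j,a}=0$ for these $a$. The $j$th function in (8) is then at most $Q+1-a_j$, with equality only if $\lambda_{j,a_j}=1$. By induction, the maximizer begins with $\nu$. If $l<h$, all one-letter extensions of $\nu$ are earlier, so (d) forces $\Lambda_{l+1}=0$. The maximizer therefore spells $\nu$, which proves the claim.

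Lemma 2 optimizes over a simplex, so the algorithm itself must generate the constraints of $Z$. Let $\xi(z)\in R^{I+1}$ consist of the $I$ slacks divided by $4I$, followed by one minus their sum. This injective affine map carries $Z$ onto the intersection of the unit simplex with an affine subspace of positive dimension.

Within the simplex, that subspace is given by at most $I-1$ homogeneous equations. Append their negative sum, pad with zero rows, and rescale. The result is a system $B\xi=0$ whose $I$ rows sum to zero and whose columns $B_j$ have norm at most $1$. By the assumption on the slacks, there are points $z^j$ with $\|z^j\|_\infty\le4I$ such that $z=\sum_j\xi_j(z)z^j$.

Add $I$ new coordinates with unit vectors $e_1',\dots,e_I'$, and regard the $B_j$ as vectors in these coordinates. Take as the $\zeta_j$:

- the $I+1$ *main* points $C(z^j)+B_j$;
- the $I$ *starting* points $e_2+\rho_1e_i'$;
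- the point $e_2/2$.

Let $\hat c_2,\hat c_3,\dots$ be the starting points in order, followed by the $c_\nu$ in order. The point $e_2/2$ gives condition (a), since $\frac12<S_{l-1}$ for all $l\ge1$.

For condition (b), minimize in turn the weight on $e_2/2$, the total weight on the main points, and the sum of $i$ times the weight on starting point $i$. Then maximize the functions (8), written in terms of the main weights.

When $e_2/2$ has no weight, surviving starting point $i$ means $e_i'\cdot c\le0$. The first $I$ minimizers are therefore the starting points, in order.

After that, $e_2/2$ still has no weight, because the next $c_\nu$ is available without it. So $e_i'\cdot c\le0$ for every $i$. The sum of these $I$ numbers is $\rho_1$ times the total weight on the starting points, and that weight must be zero. The main weights $\xi$ then satisfy $B\xi\le0$, hence $B\xi=0$, and they represent a point of $Z$. The claim now gives (b), and Lemma 2 completes the proof. □

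For $X=R^n$, the tree must be filled with nearly orthogonal vectors. A small polytope can compute them, because linear inequalities can imitate Boolean gates (an idea familiar from Dobkin et al. [1979]).

**Theorem 3:** Let $0<\tau\le1$, and let $d\ge3$ and $h\ge1$ be integers with
$$\tau^2d\ge7000\,h^2\min\{h,\ln d\}.$$
There is a problem with $X=R^n$, $m,n\le d$ and $\Delta\le d^{3+h/2}$ on which every run has $f(y_k)-f^*>1/50$ for all $k\le d^{h/2}$.

**Proof:** Let $Q$ be the largest power of two not exceeding $d/(22h)$. Then $Q>d/(44h)$ and $\tau^2Q>159h\min\{h,\ln d\}$. In particular, $Q^2>d$.

Identify the letters with the field of order $Q$. Let $\chi(t)=(-1)^{\operatorname{Tr}t}$, where Tr is the absolute trace, and put $H_a(t)=\chi(at)$. The vectors $H_a\in\{\pm1\}^Q$ are pairwise orthogonal. Given sign vectors $\theta_{j,a}\in\{\pm1\}^Q$, assign to each word $\nu=(a_1,\dots,a_l)$ the vector
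$$Y_\nu(t)=H_{a_l}(t)\prod_{j<l}\theta_{j,a_j}(t).$$
Words that differ only in their last letter receive orthogonal vectors. We choose the $\theta_{j,a}$ so that
$$Y_\mu\cdot Y_\nu\le\tau Q/6\qquad\text{for distinct words of equal length.}\tag{9}$$

If $h\le\ln d$, take $\theta_{j,a}(t)=\chi(at^{2j+1})$, as in the dual BCH codes. Then $Y_\mu\cdot Y_\nu$ is the sum of $\chi$ over the values of a polynomial of odd degree less than $2h$. For odd degree $\delta$, such a sum has modulus at most $(\delta-1)\sqrt Q$ (Carlitz and Uchiyama [1957]). Since $\tau^2Q>144h^2$, (9) follows.

If $h>\ln d$, take independent random signs. By Hoeffding's inequality, a given pair violates (9) with probability at most $e^{-\tau^2Q/72}<Q^{-2h}$. There are at most $Q^{2h}$ pairs, so some choice satisfies (9).

Now let $T$ be the tetrahedron
$$T=\{(s,y,w):\ |w-y|\le1-s,\ |w+y|\le1+s\}.$$
When $s=\pm1$, membership means $|y|\le1$ and $w=sy$. The four slacks sum to $4$, and $w$ is a combination of them with coefficients $\pm\frac14$.

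Put $W_1(t)=1$. Define $Z$ by (7) and the following constraints on further variables $O_l(t)$ and $W_{l+1}(t)$, for every field element $t$:
$$\Big(W_l(t),\ \sum_a\lambda_{l,a}H_a(t),\ O_l(t)\Big)\in T\qquad(l\le h),$$
$$\Big(W_l(t),\ 1-\Lambda_l+\sum_a\lambda_{l,a}\theta_{l,a}(t),\ W_{l+1}(t)\Big)\in T\qquad(l<h).$$
Thus $I\le10hQ$. Let $C(z)$ be $e_2$ followed by the $h$ blocks $\rho_lO_l/\sqrt Q$, so that $n'=hQ$.

If $z$ begins with $(a_1,\dots,a_{l-1})$, induction gives $W_l(t)=\prod_{j<l}\theta_{j,a_j}(t)$ and
$$O_l=\sum_a\lambda_{l,a}Y_{(a_1,\dots,a_{l-1},a)}.$$
If $z$ spells a word of length $l$, then $W_j=W_{l+1}$ and $O_j=0$ for $l<j\le h$. These facts and orthogonality give (c) and (d).

In (e), the common prefix of $\mu$ and $\nu$ has length at most $l-2$. By (9),
$$c_\mu\cdot c_\nu\le S_{l-2}+\tau S_l/6\le S_{l-1}.$$

Lemma 3 now applies, with $m,n\le22hQ\le d$ and $Q^h\ge d^{h/2}$. Also $R\le1+4I\sqrt{S_h}$, $I\le d/2$ and $S_h\le(3/\tau)^h\le d^{h/2}$. So (5) gives $\Delta\le27d^{2+h/2}/\tau^2\le d^{3+h/2}$. □

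**Corollary:** Let $X=R^n$, and let $\tau=\tau(d)\in(0,1]$ with $1/\tau$ polynomially bounded. Then NCPA is polynomial if and only if $\tau=O(d^{-1/2})$. No rule for breaking ties in the master problem changes this threshold.

**Proof:** Section 2 proves sufficiency for every run. If $\tau\sqrt d$ is unbounded, then for each fixed $h$ Theorem 3 applies for infinitely many $d$. With $\varepsilon=1/50$, it gives at least $\lfloor d^{h/2}\rfloor$ iterations in every run, while $\log(\Delta/\varepsilon)=O(h\log d)$. □

For $\tau=1$, Theorem 3 allows $h$ of order $\sqrt{d/\log d}$. Every run of CPA on the resulting problem needs $\exp(\Omega(\sqrt{d\log d}))$ iterations to reach a gap of $1/50$. From the same $x_0$, Theorem 1 shows that NCPA with $\tau=d^{-1/2}$ needs $O(d^3\sqrt{\log d})$.

The quadratic experiments of Lawphongpanich [2001] keep the sign constraints in $X$. The last theorem shows that projected gradient steps admit no polynomial bound for that formulation.

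**Theorem 4:** Let $0<\tau\le1$ and $d\ge9$. There is a problem with $X$ a translate of the nonnegative orthant, $m,n\le d$ and $\log\Delta=O(d\log(3/\tau))$ on which every run has $f(y_k)-f^*>1/50$ for all $k\le2^{\lfloor(d-2)/7\rfloor}$.

**Proof:** Let $Q=2$ and $h=\lfloor(d-2)/7\rfloor$. Define $Z$ by (7) alone, so that $I=3h$. After $e_2$, let $C(z)$ have the $n'\le4h$ coordinates
$$C_{1,a}=\rho_1\lambda_{1,a},\qquad C_{l,a',a}=\rho_l\big[\lambda_{l,a}-(1+S_h)(1-\lambda_{l-1,a'})\big]\quad(2\le l\le h).$$

Let $\mu=(a_1,\dots,a_l)$. Apart from $e_2$, the positive coordinates of $c_\mu$ are $C_{1,a_1}=\rho_1$ and $C_{j,a_{j-1},a_j}=\rho_j$ for $2\le j\le l$. This gives (c). If $z$ begins with $(a_1,\dots,a_{l-1})$, the same coordinates of $C(z)$ equal $\rho_j$ for $j<l$ and $\rho_l\lambda_{l,a_l}$ for $j=l$. This gives (d).

In (e), the point spelling $\nu$ has $\lambda_{j,a_j}=0$ for some $j<l$. Its coordinate $C_{j+1,a_j,a_{j+1}}$ is then at most $-\rho_{j+1}S_h$. No coordinate of $c_\nu$ at level $i$ exceeds $\rho_i$, so
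$$c_\mu^+\cdot c_\nu\le S_l-\rho_{j+1}^2S_h\le0.$$

Lemma 3 applies with $m=6h+2$ and $n\le7h+2$. Since $S_h\le(3/\tau)^h$, we have $\log R=O(h\log(3/\tau))$, and (5) bounds $\Delta$. □

Moving the sign constraints from $X$ into $g$ brings a problem back under Theorem 1, provided a strictly feasible starting point is available. With steps of order $d^{-1/2}$, the placement of these constraints thus decides between polynomial and exponential worst-case behavior.

Two questions remain. Lemma 2 does not estimate how small $b$ must be, so Theorems 3 and 4 are bounds in terms of $d$ and $\log(\Delta/\varepsilon)$, and not in terms of the bit length of the data. Also, for $X=R^n$ and fixed $\tau$, the bound for every run is $\exp(\Omega(\sqrt{d\log d}))$, whereas unfavorable ties give $\exp(\Omega(d))$. The exact growth under favorable tie-breaking is not determined here.

## References:

[1] Ball, K., 'An elementary introduction to modern convex geometry,' in *Flavors of Geometry*, Cambridge University Press, 1997, 1-58.

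[2] Carlitz, L., Uchiyama, S., 'Bounds for exponential sums,' *Duke Mathematical Journal*, 24 (1957), 37-41.

[3] De Loera, J.A., Haddock, J., Rademacher, L., 'The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential,' *SIAM Journal on Computing*, 49 (2020), 138-169.

[4] Dobkin, D., Lipton, R.J., Reiss, S., 'Linear programming is log-space hard for P,' *Information Processing Letters*, 8 (1979), 96-97.

[5] Drori, Y., Teboulle, M., 'An optimal variant of Kelley's cutting-plane method,' *Mathematical Programming*, 160 (2016), 321-351.

[6] Fábián, C.I., 'Gaining traction: on the convergence of an inner approximation scheme for probability maximization,' *Central European Journal of Operations Research*, 29 (2021), 491-519.

[7] Fouvry, É., Kowalski, E., Michel, P., 'Counting sheaves using spherical codes,' *Mathematical Research Letters*, 20 (2013), 305-323.

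[8] García, R., Marín, A., Patriksson, M., 'Column generation algorithms for nonlinear optimization, I: Convergence analysis,' *Optimization*, 52 (2003), 171-200.

[9] Hiriart-Urruty, J.-B., Lemaréchal, C., *Convex Analysis and Minimization Algorithms II*, Springer, Berlin, 1993.

[10] Klee, V., Minty, G.J., 'How good is the simplex algorithm?' in *Inequalities III*, Academic Press, New York, 1972, 159-175.

[11] Klein, P., Young, N.E., 'On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms,' *SIAM Journal on Computing*, 44 (2015), 1154-1172.

[12] Lawphongpanich, S., 'A Nontangential Cutting Plane Algorithm,' Technical Report NPS-OR-01-008, Naval Postgraduate School, Monterey, CA, 2001.

[13] Levenshtein, V.I., 'Universal bounds for codes and designs,' in *Handbook of Coding Theory*, Elsevier, Amsterdam, 1998, 499-648.

[14] Nesterov, Y., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
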